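# Local Accuracy Sets the Exponent: Tight Iteration Bounds for Federated Least Squares, and Acceleration under Constant Relative Error

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the federated learning protocol of Jin et al., each participant solves a local subproblem to relative accuracy $\vartheta$, and participants are selected on the premise that training takes $O(\log(1/\varepsilon))/(1-\vartheta)$ iterations. We determine how far a better server can reduce this count. For quadratic losses in unrestricted dimension, a server that keeps the local subproblem but may form any linear combination of the uploaded vectors needs, in the worst case,**
$$\Theta\Big(\frac{K^{\gamma}}{1-\vartheta}\log\frac1\varepsilon\Big)\ \text{ iterations},\qquad \gamma=\frac{\pi}{2\pi-2\arcsin\sqrt\vartheta}.$$
**Here $K\ge2$ is the condition number of the selected participants, $\varepsilon\le(1-\vartheta)/(2K)$, and the constants are absolute. A momentum rule of fractional order attains the bound. We also study general smooth, strongly convex functions whose gradients carry adversarial relative error $\sqrt\vartheta$. There we obtain an exponent below $1$ for every $\vartheta<1$, and an exponent tending to $1/2$ as $\vartheta\to0$. The exact exponent for this larger class remains open.**

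## I. Introduction

A federated learning server pays for computation and communication in every training iteration. Jin et al. [1] therefore select participants by minimizing the product of a per-iteration cost and an iteration count. They take the count to be $O(\log(1/\varepsilon))/(1-\vartheta)$, where $\varepsilon$ is the global accuracy and $\vartheta$ is the worst local accuracy among the participants.

This count describes a server that simply adds the latest updates to the model. Its hidden constant is proportional to a condition number $K$. With exact local solutions, momentum replaces $K$ by $\sqrt K$. With inexact solutions, momentum also accumulates the errors, and it is unclear how much of the gain survives.

Earlier analyses cover the two extremes. Plain descent tolerates every $\vartheta<1$ and needs order $K$ iterations [5]. Accelerated methods need order $\sqrt K$ iterations, but their guarantees require an error that shrinks polynomially with $K$ [7]–[9], or a modified local subproblem [4]. For fixed $\vartheta$ and an unchanged subproblem, we know of no earlier upper bound below order $K$. Nor do we know of a lower bound above order $\sqrt K$ that covers all aggregation rules.

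We close this gap for quadratic losses. The factor $1/(1-\vartheta)$ cannot be improved, while $K$ improves to exactly $K^\gamma$, where $\gamma$ rises from $1/2$ to $1$ with $\vartheta$. The lower bound covers every rule that stays in the span of the uploaded updates and gradients. It holds even when all devices have the same data.

We then turn to smooth, strongly convex functions with relatively inexact gradients. Every exponent above $2\pi/(3\pi-2\arcsin\sqrt\vartheta)$ is achievable. Moreover, every exponent above $1/2$ is achievable at some fixed positive error level, whereas no deterministic algorithm achieves $1/2$ itself at any such level.

Section II gives the model, Section III the algorithms, and Section IV the results. Section V evaluates the bounds, Section VI discusses earlier work, and Section VII concludes. The Appendix contains the proofs.

## II. System Model and Problem Formulation

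### A. System Model

**Devices:** We consider one epoch of the protocol in [1]. There are $N$ available devices with losses $F_i$, and a nonempty set $\mathcal P$ of participants. The global loss is $F=\frac1N\sum_iF_i$, with any data-volume weights absorbed into the $F_i$. A star marks a minimizer or a minimum value.

**Training on Device:** In iteration $j$ the server broadcasts $w_j$ and $\nabla F(w_j)$. For fixed $\xi_1,\xi_2>0$, participant $i$ forms
$$G_i(\rho)=F_i(w_j+\rho)-\big(\nabla F_i(w_j)-\xi_1\nabla F(w_j)\big)^\top\rho+\tfrac{\xi_2}2\|\rho\|^2.$$
It uploads an update $\rho_i$ satisfying
$$G_i(\rho_i)-G_i^*\le\vartheta\,\big(G_i(0)-G_i^*\big),\qquad 0<\vartheta<1.\tag{1}$$
Subject to (1), the updates may be adversarial.

**Aggregation on Server:** Let $d_j=\frac1N\sum_{i\in\mathcal P}\rho_i$. The rule in [1] is $w_{j+1}=w_j+d_j$. A *span rule* may choose $w_{j+1}-w_0$ to be any linear combination of the updates and local gradients from iterations $0,\dots,j$. This includes server momentum, conjugate gradients, Anderson acceleration, and exact search over that span.

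### B. Problem Formulation

**Federated Problem:** Let each $F_i$ be quadratic with Hessian $A_i\succ0$, and put
$$A=\frac1N\sum_iA_i,\qquad P=\frac{\xi_1}N\sum_{i\in\mathcal P}(A_i+\xi_2I)^{-1}.$$
Suppose that the eigenvalues of $PA$ lie in a known interval $[\mu,L]$, and let $K=L/\mu>1$. Neither the dimension nor the norms of the $A_i$ are restricted. Let $\kappa(K,\vartheta,\varepsilon)$ be the least $j$ for which some span rule always guarantees
$$F(w_j)-F^*\le\varepsilon\,\big(F(w_0)-F^*\big).$$

**Gradient Problem:** Let $f$ be $L$-smooth and $\mu$-strongly convex, again with $K=L/\mu$. A query $x_j$ returns any vector $g_j$ with
$$\|g_j-\nabla f(x_j)\|^2\le\vartheta\,\|\nabla f(x_j)\|^2.\tag{2}$$
The goal is to reduce $f-f^*$ by the factor $\varepsilon$.

Throughout, we write
$$\alpha=\sqrt\vartheta,\qquad\varphi=\arcsin\alpha,\qquad\beta=1-\frac{2\varphi}\pi,\qquad\gamma=\frac1{1+\beta}.$$

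## III. Algorithm Design

### A. Fractional Momentum

An error as in (2) can rotate a gradient by the angle $\varphi$. Ordinary momentum sums past gradients twice. This delays an oscillation by a phase close to $\pi$, so a further rotation can make it grow. Summation of order $1+\beta$ delays it by only $\pi-\varphi$, which motivates the following rule.

> **Algorithm 1.** Input: a real power series $m(q)=\sum_{l\ge0}m_lq^l$.
>
> In the federated problem, set $w_{j+1}=w_j+\sum_{l=0}^jm_l\,d_{j-l}$.
>
> In the gradient problem, set $x_{j+1}=x_j-\sum_{l=0}^jm_l\,g_{j-l}$.

For quadratic losses we take
$$s=\Big(\frac{1-\vartheta}{2500K}\Big)^{\gamma},\quad R=\frac{1+s}{1-s},\quad m(q)=\frac1{25(1+s)L}\left(\frac{(2+\beta)R-(2-\beta)q}{(\beta+2s)R-(\beta-2s)q}\right)^{\beta}.\tag{3}$$

### B. Nested Momentum

For general functions and small $\vartheta$, we nest short accelerated runs. Each level lengthens a proximal step without enlarging its relative error. Choose $\tau$ with $8\vartheta\le\tau\le1/24$, and put
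$$\eta=\tau^2/64,\qquad n=\lceil\tau^{-1}\ln(1/\eta)\rceil,\qquad h_k=\eta\,\tau^{-2k}/L.$$

> **Algorithm 2.** $\mathrm{Prox}_k(x,y)$, with center $x$ and starting point $y$.
>
> If $k=0$, query $y$ to obtain $g$, set $v=g/(1-\vartheta)$, and return $(x-h_0v,\ v)$.
>
> Otherwise set $p_0=z_0=y$. For $l=1,\dots,n$:
>
> 1. $x_l=(1-\tau)p_{l-1}+\tau(1-\tau)z_{l-1}+\tau^2x$.
> 2. $(p_l,v_l)=\mathrm{Prox}_{k-1}(x_l,p_{l-1})$.
> 3. $z_l=(1-\tau)z_{l-1}+\tau(x-h_kv_l)$.
>
> Return $p_n$ and the average of the $v_l$ with weights proportional to $(1-\tau)^{n-l}$.

To minimize $f$, take the least $k$ with $h_k\ge3/\mu$, and repeatedly replace $y$ by the first output of $\mathrm{Prox}_k(y,y)$.

## IV. Performance Analysis

### A. Performance Metrics

Besides the iteration count, we consider the contraction of the loss per iteration. Define
$$\Omega=\{z\in\mathbb C:\ |z-\lambda|\le\alpha\lambda\text{ for some }\lambda\in[\mu,L]\}.$$
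This set is compact and convex, and it excludes $0$. Let $\Phi$ map its complement in the Riemann sphere conformally onto the unit disc, with $\Phi(\infty)=0$ and $r:=\Phi(0)>0$. Theorems 1 and 2 show that $r^2$ is the infimum of the achievable contraction factors for quadratic losses.

### B. Lower and Upper Bounds

**Roadmap:** Lemma 1 connects the two problems, and Lemma 2 gives a convergence criterion. Theorems 1 and 2 combine into the tight bound of Corollary 1. Theorems 3 and 4 treat general functions.

**Lemma 1.** *(a) In the federated problem, put $x=P^{-1/2}(w-w^*)$ and $f(x)=F(w)$. The Hessian of $f$ has eigenvalues in $[\mu,L]$, and $g_j=-P^{-1/2}d_j$ satisfies (2).*

*(b) If the $F_i$ are instead convex and $L$-smooth, then $g_j=-N\xi_2d_j/(|\mathcal P|\xi_1)$ satisfies (2) for $f=F$, with $\vartheta$ replaced by $(\vartheta\xi_2+L)/(\xi_2+L)<1$.*

*Proof.* See Appendix A. □

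**Lemma 2.** *Let $m$ be holomorphic on $|q|<R$, where $R>1$. Suppose that for all such $q$ and all $\lambda\in[\mu,L]$,*
$$T_\lambda(q)=\frac{\lambda q\,m(q)}{1-q+\lambda q\,m(q)}$$
*has a nonzero denominator and satisfies $|T_\lambda(q)|\le1/\alpha$. Then for quadratic $f$ and any $R'\in(1,R)$, Algorithm 1 satisfies*
$$f(x_j)-f^*\le\frac{4K\,R'^{-2j}}{\vartheta(R'-1)^2(1-R'/R)^2}\,\big(f(x_0)-f^*\big).$$

*Proof.* See Appendix B. □

**Theorem 1 (lower bound).** *Fix $\vartheta\in(0,1)$, $K>1$ and $j\ge1$.*

*(a) For any $N,\mathcal P,\xi_1,\xi_2$, there is an instance of the federated problem with identical devices on which every span rule has*
$$F(w_j)-F^*\ge\tfrac12r^{2j}\big(F(w_0)-F^*\big).$$

*(b) In the gradient problem, every deterministic algorithm with $j$ queries obeys the same bound on some quadratic, even if it also receives exact function values.*

*(c) We have $\ln(1/r)\le2(1-\vartheta)/(K^\gamma-1)$.*

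*Proof.* See Appendix C. □

**Theorem 2 (upper bound).** *Consider the federated problem, or the gradient problem for quadratics.*

*(a) There is a series $m$ for which Algorithm 1 reduces the gap by a factor $O(\hat r^{2j})$, for every $\hat r>r$. The constant depends only on $K,\vartheta,\hat r$.*

*(b) With the series (3), it reduces the gap by the factor $4K\vartheta^{-1}s^{-4}e^{-2sj}$.*

*Proof.* See Appendix D. □

**Corollary 1.** *For $K\ge2$, $\vartheta\in(0,1)$ and $\varepsilon\le(1-\vartheta)/(2K)$, with absolute constants,*
$$\kappa(K,\vartheta,\varepsilon)=\Theta\Big(\frac{K^\gamma}{1-\vartheta}\log\frac1\varepsilon\Big).$$
*As $K\to\infty$, this is $O(\sqrt K\log(1/\varepsilon))$ if and only if $\vartheta=O(1/\log^2K)$.*

*Proof.* Theorem 1 gives $\kappa\ge\frac{K^\gamma-1}{4(1-\vartheta)}\ln\frac1{2\varepsilon}$. For $\vartheta\ge1/K$, the upper bound follows from Theorem 2(b) and $s\ge(1-\vartheta)/(2500K^\gamma)$. Next,
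$$\frac{\sqrt\vartheta}{2\pi}\le\gamma-\frac12=\frac{\varphi}{2\pi-2\varphi}\le\frac{\sqrt\vartheta}2.$$
Hence for $\vartheta<1/K$ we may run the algorithm with $1/K$ in place of $\vartheta$ and lose only a constant factor. The same inequalities give the last claim. □

**Theorem 3 (any fixed error).** *Fix $\vartheta\in(0,1)$ and $0<a<\beta/2$. With a suitable series $m$, Algorithm 1 solves the gradient problem in*
$$O\big(K^{1/(1+a)}\log(2K/\varepsilon)\big)$$
*queries. The constant depends only on $\vartheta$ and $a$.*

*Proof.* See Appendix E. □

**Theorem 4 (small fixed error).** *If $8\vartheta\le\tau\le1/24$, Algorithm 2 solves the gradient problem in $O(K^{\gamma_\tau}\log(2/\varepsilon))$ queries, with a constant depending only on $\tau$. Here*
$$\gamma_\tau=\frac{\ln n}{2\ln(1/\tau)}=\frac12+O\Big(\frac{\log\log(1/\tau)}{\log(1/\tau)}\Big).$$

*Proof.* See Appendix F. □

## V. Evaluation of the Bounds

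Table I lists exponents of $K$ computed from the theorems. We ran no experiments.

**TABLE I: Exponents of the condition number**

| $\vartheta$ | Plain descent | Optimal for quadratics | General functions: any exponent above |
|---|---|---|---|
| $\to0$ | $1$ | $\to1/2$ | $\to1/2$ |
| $1/4$ | $1$ | $3/5$ | $3/4$ |
| $1/2$ | $1$ | $2/3$ | $4/5$ |
| $3/4$ | $1$ | $3/4$ | $6/7$ |

**Effect on Selection:** In the objective of [1], raising $\vartheta$ from $1/4$ to $3/4$ triples the iteration count. Under optimal aggregation at the same $K$, it multiplies the worst-case count by $\Theta(K^{3/20})$. Both counts fall, but accurate participants become more valuable by an unbounded factor.

**Scope:** We have not optimized the constants, and Algorithm 1 stores all past updates. Theorem 1(a) assumes that the server broadcasts the true gradient at the broadcast model. Through Lemma 1(b), Theorems 3 and 4 describe what the updates alone allow. In that smooth setting, a server could instead apply Nesterov's method to the exact gradients.

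## VI. Related Work

We group earlier work into three categories.

**Inexact Local Solvers:** The subproblem in [1] is that of DANE [2]. Counts proportional to $1/(1-\vartheta)$ appear in Ma et al. [3]. Reddi et al. [4] accelerate inexact DANE by adding a proximal term with a moving center to the local problems.

These are guarantees for particular methods. Theorem 1 shows that, for span rules at fixed accuracy, some such change of subproblem is necessary to reach the exponent $1/2$.

**Relative Gradient Errors:** De Klerk et al. [5] found the worst-case rate of noisy steepest descent. Lessard et al. [6] analyzed momentum under (2) through integral quadratic constraints. Vasin et al. [7] and Gaucher et al. [8] obtained acceleration for errors polynomially small in $K$. For linear systems, Golub and Overton [9] analyzed the inexact Chebyshev iteration. Knyazev and Lashuk [10] showed that variable preconditioning can reduce conjugate gradients to the rate of steepest descent.

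These are the closest results. None of them gives an exponent below $1$ at fixed $\vartheta$, or a lower exponent above $1/2$ for all methods.

**Techniques:** Conformal maps determine optimal semi-iterative methods for exact nonsymmetric systems [11] and optimal stability margins in control [12]. Ugrinovskii et al. [13] applied the latter to the heavy-ball method. Obtaining a constant phase margin from a fractional slope is Bode's idea [14]. Lemma 2 is a small-gain argument. Theorem 3 uses a Zames–Falb multiplier [15] and the homotopy method of [16]. One level of Algorithm 2 is an accelerated inexact proximal method in the spirit of [17], [18]. Theorem 1(b) uses the resisting oracle of [19].

We add the reduction from local accuracy, the matching bounds under adversarial errors, the multiplier for Theorem 3, and the invariant that permits nesting to any depth.

## VII. Conclusion

For quadratic losses and span rules, local accuracy determines the optimal power of the condition number in the protocol of [1]. For general smooth, strongly convex functions, partial acceleration survives every relative gradient error below one. We have not determined whether the optimal exponent for that class equals $\gamma$.

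## Appendix

### A. Proof of Lemma 1

Write $J=\nabla F(w_j)$.

(a) The Hessian of $f$ is $P^{1/2}AP^{1/2}$, which is similar to $PA$. Also $\nabla f(x_j)=P^{1/2}J$.

With $H_i=A_i+\xi_2I$, the minimizer of $G_i$ is $-\xi_1H_i^{-1}J$. By (1), the error $e_i=\rho_i+\xi_1H_i^{-1}J$ satisfies $e_i^\top H_ie_i\le\vartheta\xi_1^2J^\top H_i^{-1}J$. We have $d_j=-PJ+e$, where $e=\frac1N\sum_{i\in\mathcal P}e_i$. For every $y$, Cauchy–Schwarz gives
$$(y^\top e)^2\le\Big(\frac1N\sum_{i\in\mathcal P}y^\top H_i^{-1}y\Big)\Big(\frac1N\sum_{i\in\mathcal P}e_i^\top H_ie_i\Big)\le\vartheta\,(y^\top Py)(J^\top PJ).$$
Taking $y=P^{-1}e$ yields $e^\top P^{-1}e\le\vartheta J^\top PJ$, which is (2).

(b) Let $\Lambda(\rho)=\xi_1J^\top\rho+\xi_2\|\rho\|^2/2$. Then $\Lambda(\rho)\le G_i(\rho)-G_i(0)\le\Lambda(\rho)+L\|\rho\|^2/2$. By (1),
$$\Lambda(\rho_i)\le(1-\vartheta)\big(G_i^*-G_i(0)\big)\le-\frac{(1-\vartheta)\xi_1^2\|J\|^2}{2(\xi_2+L)}.$$
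Now use $\|J+\xi_2\rho_i/\xi_1\|^2=\|J\|^2+2\xi_2\Lambda(\rho_i)/\xi_1^2$ and average over $\mathcal P$. □

### B. Proof of Lemma 2

Assume $x^*=0$. Put $u_j=\nabla f(x_j)$ and $e_j=g_j-u_j$. Capital letters denote generating functions, as in $X(q)=\sum_jx_jq^j$. On an eigenspace of the Hessian with eigenvalue $\lambda$, the algorithm reads $(1-q)X=x_0-qm(\lambda X+E)$. Thus
$$U=\frac{1-T_\lambda}{1-q}\,u_0-T_\lambda E.$$
Both coefficients are holomorphic on $|q|<R$. Since $T_\lambda(0)=0$, Schwarz's lemma gives $|T_\lambda|\le R'/(\alpha R)$ on $|q|=R'$.

Let $S^2=\sum_{l\le j}R'^{2l}\|u_l\|^2$. Errors after time $j$ do not affect $u_0,\dots,u_j$, so we may set them to zero. Parseval's identity and (2) then give
$$S\le\frac{2\|u_0\|}{\alpha(R'-1)}+\frac{R'}{R}\,S.$$
Solve for $S$, and use $f(x_j)-f^*\le\|u_j\|^2/(2\mu)$ and $\|u_0\|^2\le2L(f(x_0)-f^*)$. □

### C. Proof of Theorem 1

**(a)** The number $r$ depends on $\mu,L$ only through $K$. Take $L=\xi_1|\mathcal P|/N$ and $\mu=L/K$. For $a>0$, let $\lambda(a)=La/(a+\xi_2)$. Call a pair $(z,a)\in\mathbb C\times(0,\infty)$ *admissible* if
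$$\lambda(a)\ge\mu\qquad\text{and}\qquad|z-\lambda(a)|\le\alpha\lambda(a).$$
Let $\Pi$ be the set of real polynomials $p(z,a)$ of total degree at most $j$ with $p(0,0)=1$.

*Step 1: no $p\in\Pi$ has $|p|^2\le r^{2j}/2$ on all admissible pairs.* Suppose that one does. For real $z$ with $|z-L|<\alpha L$, the pair $(z,a)$ is admissible for all large $a$. So $p(z,\cdot)$ is bounded at infinity, and hence constant. This holds on an interval of values $z$, so $p$ does not depend on $a$.

The admissible values of $z$ are dense in $\Omega$, so $|p|^2\le r^{2j}/2$ on $\Omega$. However, $p\,\Phi^j$ is holomorphic outside $\Omega$, including at infinity. The maximum principle gives $r^j=|p(0)\Phi(0)^j|\le\max_\Omega|p|$, a contradiction.

*Step 2: finitely many pairs suffice.* The real admissible pairs contain an open set. Therefore the values at some finite set of admissible pairs determine $p$, and the bounds $|p|^2\le r^{2j}/2$ at those pairs define a compact subset of $\Pi$. By Step 1 and compactness, there are admissible pairs $(z_l,a_l)$, $1\le l\le n$, with $\max_l|p(z_l,a_l)|^2>r^{2j}/2$ for every $p\in\Pi$.

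The sum $\sum_l\pi_l|p(z_l,a_l)|^2$ is convex in $p$ and linear in the probability vector $\pi$. The minimax theorem gives a $\pi$ such that
$$\sum_l\pi_l|p(z_l,a_l)|^2\ge r^{2j}/2\qquad\text{for all }p\in\Pi.\tag{4}$$

*Step 3: the instance.* Identify $\mathbb R^{2n}$ with $\mathbb C^n$, and write $w^{(l)}$ for the coordinates. Let $w_0=0$, and give every device the loss
$$F(w)=\tfrac12\sum_la_l|w^{(l)}-w^{*(l)}|^2,\qquad a_l|w^{*(l)}|^2=\pi_l.$$
The eigenvalues of $PA$ are $\lambda(a_l)\in[\mu,L]$. At the model $w$, each participant returns the update with coordinates
$$-\frac N{|\mathcal P|}\,z_l\big(w^{(l)}-w^{*(l)}\big).$$
The exact minimizer of $G_i$ has $\lambda(a_l)$ in place of $z_l$. The Hessian of $G_i$ is a scalar on each complex coordinate, so admissibility implies (1).

Updates multiply the $l$-th coordinate of $w-w^*$ by a fixed real multiple of $z_l$, and gradients multiply it by $a_l$. By induction, every span rule has $w_j^{(l)}-w^{*(l)}=-p(z_l,a_l)\,w^{*(l)}$ for some $p\in\Pi$. Now (4) proves (a).

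**(b)** By scaling, assume the value of $L$ above. Let
$$f(x)=\tfrac12\sum_l\lambda(a_l)|x^{(l)}-x^{*(l)}|^2,\qquad\lambda(a_l)|x^{*(l)}|^2=\pi_l.$$
With $M=\mathrm{diag}(z_l)$, the answer $g(x)=M(x-x^*)$ satisfies (2). Let $E_k$ be the real span of $Mx^*,\dots,M^kx^*$. Then $g(E_k)\subseteq E_{k+1}$, and (4) gives $f\ge r^{2j}f(0)/2$ on $E_j$.

For an isometric embedding $V$ into a sufficiently large space, define
$$f_V(x)=f(V^\top x)+\tfrac\mu2\|(I-VV^\top)x\|^2.$$
Take the origin as the starting point, and answer a query with $Vg(V^\top x)+\mu(I-VV^\top)x$. This answer satisfies (2).

We fix $V$ gradually. After the query $x_k$, define $V$ on $E_{k+1}\cap E_k^\perp$ with image orthogonal to $x_0,\dots,x_k$ and to $VE_k$. After the output $x_j$, complete $V$ on $E_j^\perp$ with image orthogonal to all these points. Then $V^\top x_k\in E_k$ for all $k$, and each answer and function value uses only the part of $V$ already fixed. Hence $f_V(x_j)\ge r^{2j}f_V(0)/2$.

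**(c)** For $z\notin\Omega$, put $\zeta=(z-\mu)/(z-L)$. We claim that $|\zeta|>\alpha/K$ and $|\arg\zeta|<\pi-\varphi$.

If $|\zeta|\le\alpha/K$, then $|z-\mu|\le|\zeta|(L-\mu)/(1-|\zeta|)\le\alpha\mu$, so $z\in\Omega$.

If $|\arg\zeta|\ge\pi-\varphi$, the triangle with vertices $\mu,z,L$ has angle at least $\pi-\varphi$ at $z$. Then $z$ lies in the disc with diameter $[\mu,L]$, and $|\arg z|\le\varphi$. The number $\lambda=|z|^2/\operatorname{Re}z$ lies in $[\mu,L]$ and satisfies $|z-\lambda|=\lambda|\sin\arg z|\le\alpha\lambda$. Again $z\in\Omega$, and the claim follows.

Put $k=K^{-\gamma}$ and $t=\vartheta^\gamma$. Since $\gamma(\pi-\varphi)=\pi/2$, the claim shows that $W(z)=\zeta^\gamma-tk^2\zeta^{-\gamma}$ has positive real part outside $\Omega$. We have $W(\infty)=1-tk^2$ and $W(0)=k(1-t)$. Compose $(W(\infty)-W)/(W(\infty)+W)$ with $\Phi^{-1}$ and apply Schwarz's lemma:
$$r\ge\frac{W(\infty)-W(0)}{W(\infty)+W(0)}=\frac{(1-k)(1+tk)}{(1+k)(1-tk)}.$$
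Since $t\ge\vartheta$,
$$\ln\frac1r\le\frac1r-1\le\frac{2k(1-t)}{(1-k)(1+tk)}\le\frac{2(1-\vartheta)}{K^\gamma-1}.\qquad\square$$

### D. Proof of Theorem 2

By Lemma 1(a), it suffices to treat the gradient problem.

**(a)** Let $Z(q)=\Phi^{-1}(rq)$ for $|q|<1/r$. Its only pole is at $0$ and its only zero is at $1$, and both are simple. So $m=(q-1)/(qZ)$ is holomorphic and has no zeros. Its coefficients are real, because $\Omega$ is symmetric about the real axis. We have $1-q+\lambda qm=qm(\lambda-Z)\ne0$ and $T_\lambda=\lambda/(\lambda-Z)$. Since $Z\notin\Omega$, Lemma 2 applies with $R=1/r$.

**(b)** First we check that $s\le\beta^2/4$. We have $1-\vartheta=\sin^2(\pi\beta/2)\le2.5\beta^2$, so $s^{1+\beta}\le\beta^2/1000$. On the other hand, $(\beta^2/4)^{1+\beta}\ge e^{-2/e}\beta^2/16$.

The map $\zeta=(R-q)/(R+q)$ sends $|q|<R$ onto the right half-plane. Substitution in (3) gives
$$C:=\frac{qm(q)}{1-q}=\frac{D(\zeta)}{50L},\qquad D(\zeta)=\frac{1-\zeta}{\zeta-s}\Big(\frac{\beta+2\zeta}{\beta\zeta+2s}\Big)^\beta,\qquad T_\lambda=\frac{\lambda C}{1+\lambda C}.$$
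Direct computation shows that, for $y>0$,
$$D(\zeta)D(s/\zeta)=s^{-1-\beta},\qquad\arg D(iy)=-(\pi-\varphi)+B(y)+B(s/y),\tag{5}$$
where $B(y)=\beta\arctan(2y/\beta)-\arctan y$. We have $B(y)\ge-(1-\beta)\arctan y$ for all $y>0$, and $B(y)\ge0$ for $y\le\beta/2$.

*The denominator does not vanish.* Since $\arctan y+\arctan(s/y)<\pi/2$, (5) gives $\arg D(iy)>-\pi$. Also $\arg D(iy)<0$, because the first factor of $D$ has argument below $-\pi/2$ and the second has argument below $\pi/2$.

On the open first quadrant, $\arg D$ is a bounded nonconstant harmonic function. Its boundary values on the real axis are $0$ and $-\pi$. It therefore lies strictly between these values inside. By conjugate symmetry, $D$ is real in the right half-plane only for real $\zeta$.

Negative values occur only for $\zeta>1$ or $\zeta<s$. In the first case $|D|\le(4/\beta)^\beta\le4$. In the second, (5) gives $|D|\ge s^{-1-\beta}/4>50K$. So $D$ avoids $[-50K,-50]$, and $1+\lambda C\ne0$. At $q=1$, the denominator of $T_\lambda$ is $\lambda m(1)\ne0$.

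*The bound on $T_\lambda$.* By the maximum principle, symmetry and continuity, it suffices to consider $\zeta=iy$ with $y>0$. The bound $|T_\lambda|\le1/\alpha$ is equivalent to
$$1+2\lambda\operatorname{Re}C+(1-\vartheta)\lambda^2|C|^2\ge0.\tag{6}$$

- If $2s/\beta\le y\le\beta/2$, then (5) gives $|\arg C|\le\pi-\varphi$. The left side of (6) is at least $(1-\lambda|C|\cos\varphi)^2$.
- If $y\ge\beta/2$, then $|D|\le4(1+1/y)$, and $-\arg D-\pi/2\le\beta\pi/2+y+s/y\le(\pi+2)y$. Hence
$$\operatorname{Re}D\ge-4(1+1/y)\min\{1,(\pi+2)y\}\ge-4(\pi+3)>-25.$$
Thus $1+2\lambda\operatorname{Re}C\ge0$.
- If $y\le2s/\beta$, the previous case and (5) give $\operatorname{Re}(1/D)\ge-25s^{1+\beta}$. Thus $2\operatorname{Re}(1/C)\ge-(1-\vartheta)\mu$, and the last two terms of (6) have a nonnegative sum.

Apply Lemma 2 with $R'=\sqrt R$, using $\ln R'\ge s$ and $(R'-1)(1-1/R')\ge\ln^2R'$. □

### E. Proof of Theorem 3

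Assume $x^*=0$ and $f^*=0$. Since $\sin\pi a<\cos\varphi$, we can fix $\sigma>0$ with
$$(\sin\pi a+2\sigma)^2\le\cos^2\varphi-2\sigma.$$
Choose a large constant $c_2>6$ and then a small constant $c_1>0$, both depending only on $\vartheta$ and $a$. Set
$$h=c_1/L,\qquad\delta=(\mu h/c_2)^{1/(1+a)},\qquad R=1+\delta,\qquad\chi=1-q/R^2,\qquad m=h\chi^{-a}.$$
By taking $c_1$ small, we ensure that $\delta\le\sigma/4$ and $c_2\delta\le1/5$. For sequences, write $\|x\|_R^2=\sum_jR^{2j}\|x_j\|^2$.

*Step 1: a frequency inequality.* On $|q|=R$ we have $\operatorname{Re}\chi>0$ and $\bar\chi=1-1/q$. Define
$$C=\frac{qm}{1-q},\qquad M=\frac{\cos\pi a}{h}\,\chi\bar\chi^{a},\qquad\text{so that}\qquad MC=\cos(\pi a)\,\frac{q\chi}{1-q}\,e^{-2ia\arg\chi}.$$
Since $\arg M=(1-a)\arg\chi$, we have $\operatorname{Re}M\ge|M|\sin(\pi a/2)$. We claim that
$$|1-MC|^2\le\big(\cos^2\varphi-2\sigma+2\operatorname{Re}M/L\big)\big(1+\sigma\mu^2|C|^2/2\big).\tag{7}$$
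Let $t=|1-q|\ge\delta$. From $|\chi-(1-q)|\le2\delta$ we get $|\chi|\le3t$ and $|1-MC|\le7$.

- If $4\delta/\sigma\le t\le\sigma$, then $|q\chi/(1-q)-1|\le t+4\delta/t\le2\sigma$. Also $|1-\cos(\pi a)e^{i\psi}|\le\sin\pi a$ for $|\psi|\le\pi a$. So $|1-MC|\le\sin\pi a+2\sigma$, which gives (7).
- If $t>\sigma$, then $|\chi|\ge\sigma/2$. For small $c_1$ we have $\operatorname{Re}M\ge25L$, which gives (7).
- If $t<4\delta/\sigma$, then $\mu|C|\ge\frac12c_2(\sigma/4)^{1+a}$. This gives (7) for large $c_2$.

*Step 2: a consequence of convexity.* Let $\|x\|_R<\infty$, with $x_j=0$ for $j<0$. Put
$$u_j=\nabla f(x_j),\qquad y_j=x_j-u_j/L,\qquad\psi_j=f(x_j)-\|u_j\|^2/(2L).$$
Smooth convex functions satisfy $f(x_l)\ge f(x_j)+\langle u_j,x_l-x_j\rangle+\|u_l-u_j\|^2/(2L)$. This rearranges to $\langle u_j,y_j-y_l\rangle\ge\psi_j-\psi_l$.

The coefficients of $q^{-1},q^{-2},\dots$ in $(1-1/q)^a$ are negative, summable, and decreasing in modulus. Therefore
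$$(1-q/R^2)(1-1/q)^a=\sum_{l\le1,\ l\ne0}\omega_l(1-q^l)\qquad(|q|\ge1)$$
with summable $\omega_l\ge0$. Here we used that the left side vanishes at $q=1$. It also vanishes at $q=R^2$, so
$$\sum_{j\in\mathbb Z}R^{2j}\sum_l\omega_l\langle u_j,y_j-y_{j-l}\rangle\ge\sum_l\omega_l(1-R^{2l})\sum_jR^{2j}\psi_j=0.$$
By Parseval's identity, $\operatorname{Re}\langle U,M(X-U/L)\rangle$ has a nonnegative mean on $|q|=R$.

*Step 3: an estimate for runs of finite norm.* Add an input sequence $b$, with generating function $\hat b$, so that $(1-q)X=\hat b-qmG$. The algorithm itself has $b=(x_0,0,0,\dots)$. Suppose that $b$ and $x$ have finite norm. By Step 2, (2) and strong convexity,
$$2\operatorname{Re}\langle U,M(X-U/L)\rangle+\big(\vartheta\|U\|^2-\|G-U\|^2\big)+\sigma\big(\|U\|^2-\mu^2\|X\|^2\big)$$
has a nonnegative mean on the circle.

Substitute $X=Y-CG$, where $Y=\hat b/(1-q)$, and use $\|X\|^2\ge\|CG\|^2/2-\|Y\|^2$. By (7), the expression is at most
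$$-\sigma\|U\|^2+2|M|\,\|U\|\,\|Y\|+\sigma\mu^2\|Y\|^2.$$
Since $|M|\le3/h$ and $|1-q|\ge\delta$, it follows that
$$\|x\|_R\le\frac{\|u\|_R}\mu\le\Gamma\|b\|_R,\qquad\Gamma=\frac1\delta\Big(1+\frac6{\sigma\mu h}\Big).\tag{8}$$

*Step 4: every run has finite norm.* Fix a run and write $g_j=(I+E_j)\nabla f(x_j)$, with matrices $\|E_j\|\le\alpha$. For $\theta\in[0,1]$, consider the recursion with
$$f_\theta(x)=\theta f(x)+(1-\theta)\mu\|x\|^2/2,\qquad g_j=(I+\theta E_j)\nabla f_\theta(x_j).$$
Estimate (8) applies to each of these systems. Call $\theta$ *stable* if every input of finite norm produces a run of finite norm.

The value $0$ is stable if $1-q+\mu qm$ has no zero on $|q|\le R$. At such a zero, $1/q=1-\zeta$ with $\zeta=\mu h\chi^{-a}$. Here $|\arg\zeta|\le\pi/4$, and $|\chi|\ge\delta/2$ gives $|\zeta|\le2c_2\delta\le2/5$. Thus $R^{-2}\le|1-\zeta|^2\le1-|\zeta|$, so $|\zeta|\le2\delta$. Then $|1-q|=|q\zeta|\le4\delta$ and $|\chi|\le6\delta$. This forces $|\zeta|\ge c_2\delta/3>2\delta$, a contradiction.

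If $\theta$ is stable, causality makes (8) valid for every input when both norms are truncated at any time $j$. Changing $\theta$ to $\theta'$ changes $g_l$ by at most $3L|\theta-\theta'|\,\|x_l\|$. So a run for $\theta'$ is a run for $\theta$ with an extra input. The truncated norm of that input is at most $3L|\theta-\theta'|\max_{|q|=R}|qm|$ times the truncated norm of $x$.

For $|\theta-\theta'|$ below a threshold independent of $\theta$, this factor is at most $1/(2\Gamma)$. The truncated norms of $x$ are then at most $2\Gamma\|b\|_R$, so $\theta'$ is stable. Finitely many such steps reach $\theta=1$.

Finally, (8) gives $f(x_j)\le K\Gamma^2R^{-2j}f(x_0)$. Here $1/\delta=O(K^{1/(1+a)})$ and $\Gamma=O(K^2)$. □

### F. Proof of Theorem 4

We prove an invariant. If $(p,v)=\mathrm{Prox}_k(x,y)$, then there is an affine function $\ell\le f$, with slope $u$, such that
$$\|u-v\|^2-\vartheta\|v\|^2\le\eta\Psi(y)-\tfrac1{16}\Psi(p),\qquad\Psi(\cdot)=\frac{(f-\ell)(\cdot)}{h_k}+\frac{\|\cdot-x+h_kv\|^2}{h_k^2}.\tag{9}$$

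*Base case.* Let $\ell$ be the tangent to $f$ at $y$. The left side of (9) equals $(\|g-u\|^2-\vartheta\|u\|^2)/(1-\vartheta)\le0$. The right side is nonnegative, because $\Psi(p)\le L\|p-y\|^2/(2h_0)=\eta\Psi(y)/2$.

*Inductive step.* Rescale $f$ so that $h_{k-1}=1$ and $h_k=\tau^{-2}$. Let $\ell_l,u_l,\Psi_l$ belong to the $l$-th inner call. Let $\ell,u,v$ be the averages of $\ell_l,u_l,v_l$ with the algorithm's weights. Place the origin at $x-h_kv$, and write
$$\tilde v_l=v_l-v,\qquad e_l=\tilde v_l-(u_l-u),\qquad\delta_l=p_l-x_l+v_l.$$
The iteration becomes
$$z_l=(1-\tau)z_{l-1}-\tilde v_l/\tau,\qquad p_l=(1-\tau)p_{l-1}+\tau z_l+\delta_l.$$
With $a_l=(f-\ell_l)(p_l)\ge0$ and $a_l'=(f-\ell_l)(p_{l-1})\ge0$, we have
$$\Psi_l(p_l)=a_l+\|\delta_l\|^2,\qquad\Psi_l(p_{l-1})=a'_l+\tau^2\|p_{l-1}-z_l\|^2.$$

For any sequence, write $\Delta S_l=S_l-(1-\tau)S_{l-1}$. Then
$$\begin{aligned}
\Delta\,(f-\ell)(p_l)&=a_l-(1-\tau)a'_l+\tau(\ell_l-\ell)(0)+\langle\tilde v_l-e_l,\ \tau z_l+\delta_l\rangle,\\
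\tfrac12(1-\tau)\tau^2\,\Delta\|z_l\|^2&=-\tau\langle\tilde v_l,z_l\rangle-\tfrac12\|\tilde v_l\|^2-\tfrac12\tau^3\|z_l\|^2,\\
\Delta\|p_l\|^2&\le2\tau\|z_l\|^2+3\|\delta_l\|^2/\tau-\tfrac\tau4\|p_{l-1}-z_l\|^2.
\end{aligned}$$
The last line follows from the identity $\Delta\|p_l\|^2=\tau\|z'\|^2-\tau(1-\tau)\|p_{l-1}-z'\|^2$, where $z'=z_l+\delta_l/\tau$. Define
$$V_l=(f-\ell)(p_l)+\tfrac12(1-\tau)\tau^2\|z_l\|^2+\tfrac18\tau^2\|p_l\|^2.$$
Young's inequality gives
$$-\tau\langle e_l,z_l\rangle+\langle\tilde v_l-e_l,\delta_l\rangle\le\tfrac{\tau^3}4\|z_l\|^2+\tfrac2\tau\|e_l\|^2+\tfrac14\|\tilde v_l\|^2+2\|\delta_l\|^2.$$
Combining these bounds, we obtain
$$\tfrac\tau2\Delta V_l\le\tfrac{\tau^2}2(\ell_l-\ell)(0)+\tfrac{3\tau}2\Psi_l(p_l)-\eta\Psi_l(p_{l-1})+\|e_l\|^2-\tfrac\tau8\|\tilde v_l\|^2.$$
Now use $3\tau/2\le1/16$, $\vartheta\le\tau/8$, and (9) for the inner call:
$$\tfrac\tau2\Delta V_l\le\tfrac{\tau^2}2(\ell_l-\ell)(0)-\big(\|u_l-v_l\|^2-\vartheta\|v_l\|^2\big)+\big(\|e_l\|^2-\vartheta\|\tilde v_l\|^2\big).$$

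Average over $l$ with the weights $(1-\tau)^{n-l}/W$, where $W=\sum_l(1-\tau)^{n-l}\in[\frac1{2\tau},\frac1\tau]$. The left side telescopes, and the first term on the right averages to zero. By the decomposition of a second moment into squared mean and variance, the other terms average to $-(\|u-v\|^2-\vartheta\|v\|^2)$. Since $(1-\tau)^n\le\eta$,
$$\|u-v\|^2-\vartheta\|v\|^2\le\eta\tau^2V_0-\tfrac12\tau^2V_n.$$
At level $k$ we have $\Psi=\tau^2(f-\ell)+\tau^4\|\cdot\|^2$. Hence $\tau^2V_0\le\Psi(y)$ and $\tau^2V_n\ge\Psi(p_n)/8$, which proves (9).

*Outer iteration.* Take $x=y$ and $h=h_k\ge3/\mu$. Put $a=(f-\ell)(p)$, $a'=(f-\ell)(y)$ and $\delta=p-y+hv$. Multiply (9) by $32h$, and use $32\eta\le1$ and $32(\vartheta+\eta)\le1/2$:
$$a'-2a\ge2\|\delta\|^2/h+32h\|u-v\|^2-h\|v\|^2/2.$$
We also have $2\langle u,v\rangle=\|u\|^2+\|v\|^2-\|u-v\|^2$ and $\langle u,\delta\rangle\le h\|u\|^2/8+2\|\delta\|^2/h$. Consequently,
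$$f(y)-f(p)=a'-a+\langle u,hv-\delta\rangle\ge a+\tfrac38h\|u\|^2\ge a+\|u\|^2/\mu.$$
On the other hand, $\ell\le f$ and strong convexity give
$$f(p)-f^*\le a+\langle u,p-x^*\rangle\le a+\|u\|^2/\mu+\tfrac12\big(f(p)-f^*\big).$$
Together these yield $f(p)-f^*\le\frac23(f(y)-f^*)$. Each outer iteration makes $n^k\le n(3K/\eta)^{\gamma_\tau}$ queries. □
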